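\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ba}{bar}

\title{On extending $n$-cyclically monotone operators without Fenchel duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give an elementary proof of the extension theorem of Bo\c{t} and Csetnek for $n$-cyclically monotone operators. The extension problem asks for a common point of a family of balls in a Hilbert space. The parallelogram law shows that, as the radii decrease to their infimum, the centres converge to such a point. No duality, minimax, fixed point or compactness theorem is needed.

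\section{Introduction and preliminaries}

The starting point of this paper is a theorem of Bo\c{t} and Csetnek \cite[Theorem 4]{bc}. It concerns an $n$-cyclically monotone operator $S$ on a reflexive Banach space whose Fitzpatrick function of order $n$ has a conjugate that majorizes the duality pairing. For every $w^*$ and every linear, continuous, monotone and strongly coercive operator $B$, the theorem provides a point $x$ in the closed convex hull of the domain of $S$ such that $(x,w^*-Bx)$ can be added to the graph of $S$ without destroying $n$-cyclic monotonicity.

For monotone operators, results of this type go back to Minty \cite{minty} and to Debrunner and Flor \cite{df}. Voisei \cite{voisei} treated $n$-cyclically monotone operators by fixed point methods. Bauschke and Wang \cite{bw} replaced these by Fenchel--Rockafellar duality when $B$ is the identity of a Hilbert space, and their approach is the one carried further in \cite{bc}. To our knowledge it has remained the simplest available. Besides the duality theorem, the proof in \cite{bc} relies on the biconjugation theorem, the continuity of the conjugate of a strongly coercive function, an estimate for the domain of the conjugate Fitzpatrick function and a reduction to $w^*=0$.

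The proof given below needs none of these five ingredients. From functional analysis it uses only the Riesz representation theorem and the fact that a closed convex set in a Hilbert space is an intersection of closed half-spaces. It also gives the second extension result of Bo\c{t} and Csetnek \cite[Theorem 5]{bc}, without the restriction on $w^*$ imposed there.

The two subsections below contain a lemma on balls and the necessary facts on $n$-cyclically monotone operators. In Section 2 we prove the main theorem and then, as a complement, derive from the same lemma the noncoercive result \cite[Theorem 6]{bc}. Section 3 contains closing comments.

\subsection{Elements of convex analysis}

Let $(X,\|\cdot\|)$ be a real Banach space, $X^*$ its dual and $p(x^*,x)=\langle x^*,x\rangle$ the pairing. We write $\co D$ for the convex hull of a set $D\subseteq X$ and $\cl\co D$ for the closure of $\co D$. The \emph{support function} of $D$ is $\sigma_D(x^*)=\sup_{x\in D}\langle x^*,x\rangle$, and its \emph{barrier cone} is $\ba D=\dom\sigma_D$, where $\dom f$ is the set on which $f<+\infty$. A point $w$ lies in the \emph{core} of a subset $M$ of a vector space if, for each vector $y$, one has $w+\lambda y\in M$ for all sufficiently small $\lambda\geq0$.

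With a linear and continuous operator $B:X\to X^*$ we associate the quadratic form $q(x)=\langle Bx,x\rangle$ and the operator $B^*:X\to X^*$ given by $\langle B^*y,x\rangle=\langle Bx,y\rangle$. One calls $B$ \emph{monotone} if $q\geq0$, \emph{coercive} if $q(x)\to+\infty$ as $\|x\|\to+\infty$, and \emph{strongly coercive} if even $q(x)/\|x\|\to+\infty$.

The next lemma takes the place of the duality theorem.

\begin{lemma}\label{balls}
Let $C$ be a closed convex subset of a real Hilbert space $(H,|\cdot|)$. Let $\Phi$ be a nonempty convex set of functions on $H$, each being the sum of $|\cdot|^2$ and a continuous affine function. If every $\varphi\in\Phi$ is nonpositive at some point of $C$, then there is $\bar x\in C$ with $\varphi(\bar x)\leq0$ for all $\varphi\in\Phi$.
\end{lemma}

\noindent{\bf Proof.} Let $L$ be the convex cone of continuous affine functions that are nonpositive on $C$. The set $\Psi=\Phi+L$ is convex and contains $\Phi$. By the Riesz representation theorem and completion of the square, each $\psi\in\Psi$ can be written as
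$$\psi(x)=|x-u_\psi|^2-r_\psi ,$$
and $r_\psi\geq0$ because $\psi$ is nonpositive somewhere. Put $r=\inf_{\psi\in\Psi}r_\psi\geq0$. For $\psi,\chi\in\Psi$ and $t\in(0,1)$, the function $(1-t)\psi+t\chi$ belongs to $\Psi$, and its value at $x$ is
$$|x-(1-t)u_\psi-tu_\chi|^2-\big[(1-t)r_\psi+tr_\chi-t(1-t)|u_\psi-u_\chi|^2\big].$$
The bracket is therefore at least $r$, that is,
\begin{equation}\label{key}
t(1-t)|u_\psi-u_\chi|^2\leq(1-t)(r_\psi-r)+t(r_\chi-r).
\end{equation}

Choose $\psi_k\in\Psi$ with $r_{\psi_k}\to r$. By \eqref{key} with $t=1/2$, the centres $u_{\psi_k}$ form a Cauchy sequence. Let $\bar x$ be its limit. Taking $\psi=\psi_k$ in \eqref{key} and letting $k\to\infty$, we get $(1-t)|\bar x-u_\chi|^2\leq r_\chi-r\leq r_\chi$. Letting $t\downarrow0$ gives $\chi(\bar x)\leq0$ for every $\chi\in\Psi$.

In particular, $\varphi(\bar x)+\lambda\ell(\bar x)\leq0$ for all $\varphi\in\Phi$, $\ell\in L$ and $\lambda\geq0$. This forces $\ell(\bar x)\leq0$ for all $\ell\in L$. Hence $\bar x$ lies in every closed half-space containing $C$, so $\bar x\in C$.\hfill$\Box$

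\begin{remark}\rm
No novelty is claimed for the statement of Lemma \ref{balls}, which can also be obtained from a minimax theorem (see \cite{fan}) and weak compactness. The proof adapts the classical minimizing sequence argument for nearest points \cite{riesz}. Viewing an extension problem as an intersection problem for balls is Kirszbraun's idea \cite{kirszbraun}. The usual treatment, surveyed in \cite{gutev}, handles finite families first and then appeals to the finite intersection property; inequality \eqref{key} handles the whole family at once. The addition of $L$ is analogous to the addition of a normal cone operator in \cite{bw2}.
\end{remark}

\subsection{$n$-cyclically monotone operators}

Fix an integer $n\geq2$. The \emph{sum} of a cycle $(s_1,s_1^*),\dots,(s_m,s_m^*)$ in $X\times X^*$ is the number $\sum_{i=1}^m\langle s_i^*,s_{i+1}-s_i\rangle$, where $s_{m+1}=s_1$. A subset of $X\times X^*$ is \emph{$n$-cyclically monotone}, or \emph{$n$-monotone}, if every cycle of $n$ of its points, repetitions allowed, has a nonpositive sum. The same terms apply to an operator $S:X\rightrightarrows X^*$ through its graph $G(S)$. Its domain is denoted by $D(S)$.

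The \emph{Fitzpatrick function of order $n$}, introduced in \cite{fitz} for $n=2$ and in \cite{bbbrw} in general, is
$$F_{S,n}(x,x^*)=\sup\left\{\sum_{i=1}^{n-2}\langle s_i^*,s_{i+1}-s_i\rangle+\langle s_{n-1}^*,x-s_{n-1}\rangle+\langle x^*,s_1\rangle\right\},$$
with the supremum taken over $(s_1,s_1^*),\dots,(s_{n-1},s_{n-1}^*)\in G(S)$. Its \emph{conjugate} at $(a^*,a)\in X^*\times X$ is
$$F_{S,n}^*(a^*,a)=\sup_{(x,x^*)\in X\times X^*}\{\langle a^*,x\rangle+\langle x^*,a\rangle-F_{S,n}(x,x^*)\}.$$
The following criterion is \cite[Proposition 2.7]{bbbrw}. We include its proof to keep the paper self-contained.

\begin{proposition}\label{crit}
Let $S$ be $n$-monotone and $(x,x^*)\in X\times X^*$. The set $G(S)\cup\{(x,x^*)\}$ is $n$-monotone if and only if $F_{S,n}(x,x^*)\leq\langle x^*,x\rangle$.
\end{proposition}

\noindent{\bf Proof.} The inequality says exactly that each cycle made of $(x,x^*)$ and $n-1$ points of $G(S)$ has a nonpositive sum, so it is necessary. Conversely, assume that it holds, and cut an $n$-cycle of the enlarged set that passes through $(x,x^*)$ at each occurrence of this point. Its sum splits into the sums of cycles made of $(x,x^*)$ and $k\leq n-1$ points of $G(S)$. For $k=0$ such a sum is zero. For $k\geq1$ it is nonpositive, since repeating a point consecutively does not change the sum and allows us to assume $k=n-1$. Cycles avoiding $(x,x^*)$ are covered by the $n$-monotonicity of $S$.\hfill$\Box$

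\section{Extension results}

We can now prove the main theorem. Since strong coercivity implies coercivity, it contains both \cite[Theorem 4]{bc} and \cite[Theorem 5]{bc}.

\begin{theorem}\label{main}
Let $X$ be a real Banach space and $S:X\rightrightarrows X^*$ an $n$-monotone operator with nonempty graph such that
\begin{equation}\label{hyp}
p\leq F_{S,n}^*.
\end{equation}
If $B:X\to X^*$ is linear, continuous and coercive, then to each $w^*\in X^*$ there corresponds a point $\bar x\in\cl\co D(S)$ for which $G(S)\cup\{(\bar x,w^*-B\bar x)\}$ is $n$-monotone.
\end{theorem}

\noindent{\bf Proof.} Choose $R>0$ such that $q(x)\geq1$ whenever $\|x\|=R$. By homogeneity,
\begin{equation}\label{equiv}
R^{-2}\|x\|^2\leq q(x)\leq\|B\|\,\|x\|^2\quad\forall x\in X.
\end{equation}
Thus the inner product $\frac12(\langle Bx,y\rangle+\langle By,x\rangle)$ makes $X$ a Hilbert space, whose norm $|\cdot|=\sqrt q$ is equivalent to the given one.

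Put $C=\cl\co D(S)$ and
$$E=\{(a,a^*,c)\in C\times X^*\times\R:F_{S,n}^*(a^*,a)\leq c\}.$$
The inequality defining $E$ says that the affine function $(x,x^*)\mapsto\langle a^*,x\rangle+\langle x^*,a\rangle-c$ is a minorant of $F_{S,n}$, so $E$ is convex. Each function under the supremum defining $F_{S,n}$ is such a minorant, with $a=s_1\in C$ and $a^*=s_{n-1}^*$. Hence $E\neq\emptyset$ and $F_{S,n}$ is the supremum of the minorants given by $E$. Substituting $x^*=w^*-Bx$, we obtain
\begin{equation}\label{sup}
F_{S,n}(x,w^*-Bx)-\langle w^*-Bx,x\rangle=\sup_{e\in E}\varphi_e(x)\quad\forall x\in X,
\end{equation}
where, for $e=(a,a^*,c)$,
$$\varphi_e(x)=\langle Bx-w^*,x-a\rangle+\langle a^*,x\rangle-c.$$

Each $\varphi_e$ is the sum of $q=|\cdot|^2$ and a continuous affine function. The map $e\mapsto\varphi_e$ is affine, so $\{\varphi_e:e\in E\}$ is convex. Finally, $a\in C$ and, by \eqref{hyp},
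\begin{equation}\label{diag}
\varphi_e(a)=\langle a^*,a\rangle-c\leq0.
\end{equation}
Lemma \ref{balls} gives $\bar x\in C$ with $\varphi_e(\bar x)\leq0$ for all $e\in E$. By \eqref{sup} and Proposition \ref{crit}, this is the required point.\hfill$\Box$

\begin{remark}\rm
(i) Hypothesis \eqref{hyp} and the use of Proposition \ref{crit} come from \cite{bw}. The cancellation in \eqref{diag} is the one by which the dual problem is estimated in \cite{bc}. What differs here is the passage from \eqref{diag} to the point $\bar x$.

(ii) It is well known that a coercive form induces an equivalent Hilbert norm; see \cite{dy} for this and stronger results. By \eqref{equiv}, the space in Theorem \ref{main} is automatically reflexive, and $B$ is automatically monotone and strongly coercive. This is why the condition on $w^*$ in \cite[Theorem 5]{bc} can be dropped.

(iii) Hypothesis \eqref{hyp} is also necessary for the conclusion. Given $(a^*,a)\in X^*\times X$, let $\bar x$ correspond to $w^*=a^*+Ba$ and put $\bar x^*=w^*-B\bar x$. Proposition \ref{crit} yields
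$$F_{S,n}^*(a^*,a)\geq\langle a^*,\bar x\rangle+\langle\bar x^*,a-\bar x\rangle=\langle a^*,a\rangle+q(a-\bar x)\geq\langle a^*,a\rangle.$$
\end{remark}

The remaining result of Bo\c{t} and Csetnek, \cite[Theorem 6]{bc}, trades the coercivity of $B$ for an interiority condition on $w^*$. The space need no longer be isomorphic to a Hilbert space, but Lemma \ref{balls} can be applied on finite dimensional subspaces. Weak compactness and a uniform boundedness argument in the manner of Brezis and Haraux \cite{bh} then complete the proof.

\begin{theorem}\label{noncoercive}
Let $S$ be as in Theorem \ref{main}, let $X$ be reflexive and let $B:X\to X^*$ be linear, continuous and monotone. The conclusion of Theorem \ref{main} holds for each
\begin{equation}\label{core}
w^*\in\core\big(\{a^*-B^*a:(a^*,a)\in\dom F_{S,n}^*\}+\im(B+B^*)+\ba D(S)\big).
\end{equation}
\end{theorem}

\noindent{\bf Proof.} We keep the notations $C$, $E$ and $\varphi_e$. Coercivity played no part in \eqref{sup} and \eqref{diag}, so we again need a common point of the sets $K_e=\{x\in C:\varphi_e(x)\leq0\}$, $e\in E$. As $q\geq0$, the functions $\varphi_e$ are convex and continuous, and these sets are weakly closed.

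Take $e_1,\dots,e_m\in E$ and let $P\subseteq C$ be the convex hull of their first components. Fix a Euclidean norm $|\cdot|_0$ on the linear span $Y$ of $P$ with $|\cdot|_0\leq1$ on $P$. For $\varepsilon>0$, the form $q+\varepsilon|\cdot|_0^2$ is the square of a Hilbert norm on $Y$. By \eqref{diag}, Lemma \ref{balls} applies in $Y$ to the set $P$ and the functions
$$\varphi_e+\varepsilon(|\cdot|_0^2-1),\qquad e\in\co\{e_1,\dots,e_m\}.$$
It gives a point of $P$ at which $\varphi_{e_i}\leq\varepsilon$ for all $i$. Since $P$ is compact and $\varepsilon$ is arbitrary, $P\cap K_{e_1}\cap\dots\cap K_{e_m}\neq\emptyset$. Now let $k$ be a large integer and consider all $e=(a,a^*,c)\in E$ with $\|a\|\leq k$. Any finitely many of the corresponding sets $K_e$ meet in the weakly compact ball $\{x:\|x\|\leq k\}$, so all of them have a common point $x_k\in C$. Consequently,
\begin{equation}\label{eventually}
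\mbox{for each }e\in E,\quad x_k\in K_e\mbox{ for all sufficiently large }k.
\end{equation}
It is enough to show that $(x_k)$ is bounded, since it then has a weak cluster point, which lies in every $K_e$.

Fix $y^*\in X^*$. By \eqref{core} we can write
$$w^*+\lambda y^*=a^*-B^*a+(B+B^*)z+v^*$$
with $\lambda>0$, $c:=F_{S,n}^*(a^*,a)\in\R$, $z\in X$ and $v^*\in\ba D(S)=\ba C$. We check that $a\in C$. Pick $(s,s^*)\in G(S)$. For $u^*\in\ba C$ and $\mu>0$, the definitions and Proposition \ref{crit} give
$$\langle a^*,s\rangle+\langle s^*+\mu u^*,a\rangle-c\leq F_{S,n}(s,s^*+\mu u^*)\leq\langle s^*,s\rangle+\mu\sigma_C(u^*).$$
Dividing by $\mu$ and letting $\mu\to+\infty$, we get $\langle u^*,a\rangle\leq\sigma_C(u^*)$, whence $a\in C$ by separation. Thus $e=(a,a^*,c)\in E$, and
$$\varphi_e(x)=q(x-z)-q(z)+\lambda\langle y^*,x\rangle-\langle v^*,x\rangle+\langle w^*,a\rangle-c\quad\forall x\in X.$$
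From \eqref{eventually} and $q\geq0$ it follows that, for large $k$,
$$\lambda\langle y^*,x_k\rangle\leq q(z)+\sigma_C(v^*)-\langle w^*,a\rangle+c.$$
Hence $\sup_k\langle y^*,x_k\rangle<+\infty$ for every $y^*\in X^*$, and $(x_k)$ is bounded by the uniform boundedness principle.\hfill$\Box$

\section{Conclusions and further research}

The coercive extension theorems of \cite{bw} and \cite{bc} follow from the completeness of the space and the two inequalities \eqref{key} and \eqref{diag}. The argument also locates the new point, as the norm limit of the centres of any sequence of balls in the family $\Psi$ whose radii tend to the infimum. Compactness enters only when coercivity is given up, in Theorem \ref{noncoercive}.

Bo\c{t} and Csetnek ask whether $B$ may be replaced by a monotone linear relation, and we have not addressed this question. The domain of such a relation need not be complete with respect to $\sqrt q$, and the functionals $x\mapsto\langle Bx,a\rangle$ need not be continuous. An adaptation of the present proof would have to deal with these two points.

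\end{document}
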